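# The Noise Threshold for NLOS Localization with Equally Spaced Scatterer Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much TDOA noise can be tolerated when a non-cooperative target is localized from single-bounce reflections. The measurement model is that of Xu, Quitin, Leng, Tay and Razul: $N$ sensors measure time differences of arrival (TDOA) and angles of arrival (AOA), and each scatterer has one of $M$ orientations. We take the orientations to be equally spaced, with $M$ large. The reflected paths are random, with bounded density and bounded geometry. Let $\nu=2$ if the orientation at the reference sensor is known, and $\nu=3$ otherwise. For sufficiently accurate AOAs and $4\le N\le e^{cM}$, the minimax threshold for Gaussian TDOA noise, relative to the size of the scene, is
$$M^{-1-\nu/(N-3)}\sqrt{\log(e+N/\log M)}$$
up to constant factors. Below this level, an explicit estimator has error at most $M^{-1-\nu/(N-3)}$ with high probability. Above it, we construct environments in which no estimator does appreciably better than ignoring the measurements. For fixed $N$, the same order is also the threshold for AOA noise.

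**Index Terms:** Target localization, non-line-of-sight propagation, minimax lower bound, threshold effect.

## I. Introduction

A sensor network that localizes a non-cooperative transmitter knows neither when the signal was sent nor in which direction it left. It must work with TDOA and AOA measurements. In a built-up area these are often measurements of a non-line-of-sight (NLOS) path, reflected by a wall whose position is unknown. Xu et al. [1] proposed to treat the orientation of each wall as a latent variable in a finite set. They gave a distributed expectation maximization (EM) algorithm, analyzed its convergence to stationary points of the likelihood, and compared its accuracy with that of centralized EM.

That comparison leaves open how well *any* algorithm can do. A larger orientation set describes more environments, but it also gives a false target position more ways to explain the data. In this work, we find the noise level at which the false positions can no longer be rejected.

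### A. Main Contributions

Our results concern $M$ equally spaced orientations, for large $M$. The class of environments is given by Assumptions 1 and 2, which require bounded geometry and random paths of bounded density.

- We prove a lower bound for all estimators, centralized or distributed. For $4\le N\le e^{cM}$, TDOA noise above a constant multiple of the threshold makes the data essentially useless in some environment of the class, even with exact AOAs.
- We give estimators that succeed throughout the class below a constant multiple of the threshold, if the AOA errors are small enough. Beyond about $\log M$ sensors, the tolerable noise therefore grows only as the square root of a logarithm of $N$.
- We quantify the assumption in [1] that the reference orientation is known. It is not needed in this class, even with four sensors. It changes the threshold by a factor of order $M^{1/(N-3)}$.
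- For fixed $N$, we show that either TDOA noise or AOA noise above the threshold causes a constant error with constant probability. This holds in every environment with independent paths whose densities are bounded below on an open set, even if those densities are known.

### B. Related Works

Performance limits for single-bounce localization have been studied through the Fisher information [2]–[4]. Cramér–Rao bounds for TDOA with general NLOS biases appear in [5]. These are local bounds, and they do not describe confusion between distant positions. Boutin and Kemper [6] show that false walls are generically absent in a noise-free echo problem.

The closest localization problem with discrete unknowns is carrier-phase positioning. A mixed-integer Cramér–Rao bound for it is given in [7], and enumeration algorithms are given in [8]. We know of no earlier lower bound for the model of [1] that identifies the dependence on $M$ and $N$.

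Several of our tools are standard. Threshold effects in nonlinear estimation are classical; see [9]. Our lower bound uses a second moment calculation, as in work on all-or-nothing transitions [10]. Gaussian noise is known to hide discreteness at an exponential rate, both for lattices [11], [12] and for finite mixtures [13], and our splitting of Gaussians is of the kind used in [12]. We also use deconvolution kernels [14] and the contour integral analysis of the trapezoidal rule [15].

The main new step is a bound on the correlation between the likelihoods of two target positions (Lemmas 3 and 4). It uses the reflection geometry, and it is accurate enough to give the threshold from four sensors to exponentially many.

Section II describes the model and Section III the estimators. Section IV states the results, and Section V constructs the environments used for the lower bound. Section VI concludes. The detailed proofs are in the appendices.

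*Notations:* Let $u(\alpha)=(\cos\alpha,\sin\alpha)^T$ and $v(\alpha)=(-\sin\alpha,\cos\alpha)^T$. The centered Gaussian density with standard deviation $\sigma$ is $\phi_\sigma$, and $*$ denotes convolution. We write $a_+=\max(a,0)$. Positive constants $c,C$ may change from line to line. They do not depend on $M$ or $N$, except in Corollary 1, where $N$ is fixed.

## II. System Model

The target is at $q\in\mathbb R^2$, and sensor $i$ is at $p_i$. The signal reaches this sensor with AOA $\theta_i$ along a path of length $\ell_i>0$. It is reflected once, by a wall whose orientation modulo $\pi$ is
$$\gamma_i\in\Gamma=\{\pi j/M:0\le j<M\}.$$
Let $\rho_i/2$ be the signed distance from the target to that wall. The mirror image of the target is
$$q+\rho_iv(\gamma_i)=p_i+\ell_iu(\theta_i).\tag{1}$$
Multiplying by $u(\gamma_i)^T$ gives the path length formula used in [1],
$$\ell_i=\frac{u(\gamma_i)^T(q-p_i)}{\cos(\theta_i-\gamma_i)}.\tag{2}$$

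We call $(\gamma_i,\rho_i,\theta_i,\ell_i)$ a *path*. Together with $q$, it determines $p_i$. We only consider *physical* paths, for which the sensor and the target are on the same side of the wall:
$$0<\rho_i^2<2\rho_i\ell_i\sin(\theta_i-\gamma_i).\tag{3}$$

Put $t_i=\ell_i-\ell_1$. The estimator observes every $p_i$, together with
$$\tilde\theta_i=\theta_i+\eta_i\quad(i\ge1),\qquad \tilde t_i=t_i+\zeta_i\quad(i\ge2).$$
Here $\eta_i$ is uniform on $[-\eta,\eta]$ and $\zeta_i\sim\mathcal N(0,\sigma^2)$. The noises are independent of each other and of the paths, and $\tilde t_1=0$.

We set $\nu=2$ if $\gamma_1$ is also observed, as in [1], and $\nu=3$ if it is not. The remaining notation is collected in Table I.

**Table I: Notation**

| Symbol | Definition |
|---|---|
| $b=-\ell_1$ | emission time, so that $t_i=b+\ell_i$ |
| $x=(q,b)$ | unknown position and emission time |
| $z_i=(p_i,\theta_i,t_i)$ | noise-free measurement at sensor $i$ |
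| $H$ | $e+N/\log M$ |
| $\eta_*$ | $M^{-1-\nu/(N-3)}$ |
| $\sigma_*$ | $\eta_*\sqrt{\log H}$ |

## III. Estimators for Target Localization

Suppose that $\|q\|\le1$ and that all paths have length at most $L$. Then $x$ belongs to $\mathcal X=\{\|q\|\le1\}\times[-L,0]$. For a candidate $x'=(q',b')$, define the residual
$$R(x';p,\theta,t)=\min_{\gamma'\in\Gamma}\left|u(\gamma')^T\big(p+(t-b')u(\theta)-q'\big)\right|.$$
Write $R_i(x')$ for its value at $z_i$, and $\tilde R_i(x')$ for its value at the noisy measurement. When $\nu=2$, the residual of sensor 1 uses only $\gamma'=\gamma_1$.

By (1), $R_i(x)=0$. The residual is $\sqrt2$-Lipschitz in $x'$ and 1-Lipschitz in $t$. For $x'\in\mathcal X$, with $\zeta_1=0$, we have
$$|\tilde R_i(x')-R_i(x')|\le|\zeta_i|+2L\eta.\tag{4}$$
The constants $B_0,B_1,B_2$ below are chosen in Appendix A.

### A. Small networks

If $N\le B_0\log M$, put $w=\eta_*/(B_1+1)$. The estimate $\hat x$ minimizes $\sum_{i\ge2}\tilde R_i(x')$ over the points $x'\in\mathcal X$ with $\tilde R_1(x')\le w$.

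### B. Large networks

If $N>B_0\log M$, the noise may exceed the spacing between the delays that a candidate predicts. We then remove its effect on average by deconvolution. Put
$$w=\frac1{B_2M},\qquad \Omega=\frac{B_2}{w},\qquad T=(1-R/w)_+.$$
Fix a smooth even function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$. Let $k$ have Fourier transform $\chi(\omega/\Omega)e^{\sigma^2\omega^2/2}$. The estimate maximizes
$$S(x')=\frac1{N-1}\sum_{i=2}^N\big(T(x';p_i,\tilde\theta_i,\cdot)*k\big)(\tilde t_i)$$
over a $(w/100)$-net of $\mathcal X$ with $O(M^3)$ points. Each summand can be computed locally, so the network only needs to average vectors.

## IV. Threshold Analysis

A *scene* consists of a target position and a joint distribution of the $N$ paths. We use the following assumptions, with a constant $L\ge1$.

**Assumption 1.** We have $\|q\|\le1$. Every path is physical and satisfies $|\rho_i|\ge1/L$ and $\ell_i\le L$.

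**Assumption 2.** Given path 1, the other paths are independent. The law of $(\gamma_1,\rho_1,\theta_1)$ has density at most $L$. So does the conditional law of $(\gamma_i,\rho_i,\theta_i)$ given path 1, for each $i\ge2$.

All densities of paths are taken with respect to the uniform distribution on $\Gamma$ and Lebesgue measure in the other variables. Assumption 2 excludes walls placed at exceptional positions. Our estimators do not know the distribution of the paths.

**Theorem 1.** *For $L\ge1$ and $\varepsilon\in(0,1)$ there are $c,M_0>0$ with the following property. Let $M\ge M_0$, $N\ge4$, $\sigma\le c\sigma_*$ and $\eta\le c\eta_*$. In every scene satisfying Assumptions 1 and 2, the estimator of Section III has*
$$\mathbb P(\|\hat q-q\|\le\eta_*)\ge1-\varepsilon.$$

**Theorem 2.** *There is an absolute constant $L_0$ such that, for each $\varepsilon\in(0,1)$, there are $c,C,M_0>0$ with the following property. Let $M\ge M_0$ and $4\le N\le e^{cM}$, and suppose that*
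$$\sigma\ge C\sigma_*\qquad\text{or}\qquad\eta\ge CN\sigma_*.$$
*Then there is a family of scenes, one for each $q$ in the unit disc, satisfying Assumptions 1 and 2 with $L=L_0$, for which the following holds. If $q$ is uniform on the disc, every estimator, even one that knows the family, has*
$$\mathbb P(\|\hat q-q\|\le r)\le r^2+\varepsilon\qquad(0<r<1).$$

The constant estimate $\hat q=0$ succeeds with probability $r^2$. Thus, with accurate AOAs, a constant factor in $\sigma$ separates an error of at most $1/M$ from essentially no localization. Table II lists some values of the threshold. For example, six sensors without the reference orientation tolerate the same order of noise as five sensors with it.

**Table II: Order of the TDOA threshold $\sigma_*$**

| $N$ | $\gamma_1$ known | $\gamma_1$ unknown |
|---|---|---|
| 4 | $M^{-3}$ | $M^{-4}$ |
| 5 | $M^{-2}$ | $M^{-5/2}$ |
| 6 | $M^{-5/3}$ | $M^{-2}$ |
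| $\log M$ | $M^{-1}$ | $M^{-1}$ |
| $M$ | $M^{-1}\sqrt{\log M}$ | $M^{-1}\sqrt{\log M}$ |
| $e^{cM}$ | $M^{-1/2}$ | $M^{-1/2}$ |

Theorem 2 is a worst-case statement. For a fixed number of sensors, the obstruction is present much more generally.

**Corollary 1.** *Fix $N\ge4$, a constant $c_0>0$, a nonempty open set $O\subset\mathbb R^2$, and a nonempty open set $O'\subset\mathbb R^4$ of physical paths. Suppose that $q$ has prior density at least $c_0$ on $O$. Suppose also that, given $q\in O$, the paths are independent and each has density at least $c_0$ on $O'$. Then there are $c,C,M_0>0$, depending only on $N,c_0,O,O'$, such that every estimator satisfies*
$$\mathbb P(\|\hat q-q\|\ge c)\ge c$$
*whenever $M\ge M_0$ and $\sigma+\eta\ge C\eta_*$.*

The proofs proceed in four steps.

1. We bound the probability that a random path nearly agrees with a false position. This gives Theorem 1 (Appendix A).
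2. We construct scenes by restricting one smooth distribution of measurements to the values that a given target can produce (Section V).
3. We show that the likelihood ratios of two such scenes are nearly uncorrelated, except for a small set of pairs (Appendix B).
4. A second moment calculation then shows that the data are nearly independent of the coarse position of the target.

## V. Environments That Hide the Target

Fix a position $q^0$ and two physical paths from it. The first is a base path for sensor 1, and the second is a base path for all other sensors. Their orientations need not lie in $\Gamma$. We require that the two walls are not parallel and that $\cos(\theta-\gamma)\ne0$ on both paths.

Let $x^0$ be the resulting parameter and $z^0$ the measurement produced by the second path. Fix a sufficiently small $\kappa>0$. In this section and in Appendix B, constants may depend on the base paths and on $\kappa$.

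For $(x,z)$ near $(x^0,z^0)$, the equation
$$p+(t-b)u(\theta)-q=\rho\,v(\gamma)$$
defines an analytic function $\gamma=\gamma_x(z)$. Differentiation gives
$$\partial_t\gamma_x=-\frac{\cos(\theta-\gamma)}\rho,\qquad \partial_\theta\gamma_x=\frac{\ell\sin(\theta-\gamma)}\rho.\tag{5}$$
Both derivatives are bounded away from zero.

Choose either $t$ or $\theta$ as the *noisy coordinate*. Let $y$ be its deviation from the base value, and let $\bar z$ denote the other three coordinates of $z$. The construction is designed for Gaussian noise on $y$, of standard deviation $\sigma=A\sigma_*$, where $A$ is a large constant.

**The target and sensor 1.** Draw the following independently and uniformly:

- $q$ from the disc of radius $\kappa$ about $q^0$;
- $(p_1,\theta_1)$ from the ball of radius $\kappa$ about its base value;
- $\gamma_1$ from the elements of $\Gamma$ within $\kappa$ of its base value.

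Equation (2) then determines $b=-\ell_1$.

**The other sensors.** Let $h$ be a fixed smooth density supported within $\kappa$ of $\bar z^0$. Let $f_0$ be the uniform density on $[-\kappa,\kappa]$, and put $f=f_0*\phi_\sigma$ and $J=[-3\kappa,3\kappa]$.

For each $\bar z$, let $\mu_x$ be the measure that places mass $\pi/(M|\partial_y\gamma_x|)$ at each $y\in J$ with $\gamma_x\in(\pi/M)\mathbb Z$. Given $x$, draw $z_2,\dots,z_N$ independently from
$$h(\bar z)\,d\bar z\ \frac{f(y)\,\mu_x(dy)}{Z_x(\bar z)},\qquad Z_x(\bar z)=\int f\,d\mu_x.\tag{6}$$

All orientations lie in $\Gamma$. All paths are physical, since (3) is an open condition. If the noisy coordinate is $t$, the sensor positions and AOAs are exactly independent of the target.

**Proposition 1.** *For each $\varepsilon>0$ there are $A,c,M_0$ such that the following holds for $M\ge M_0$ and $4\le N\le e^{cM}$. Given $q$, path 1 has a bounded density, and the other paths have bounded conditional densities given path 1. These bounds depend only on the base paths and $\kappa$.*

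*Suppose that $y_2,\dots,y_N$ are observed in independent Gaussian noise of standard deviation $A\sigma_*$, and that all other measurements are exact. Then every estimator satisfies*
$$\mathbb P(\|\hat q-q\|\le\kappa r)\le r^2+\varepsilon\qquad(0<r<1).$$

The proof is in Appendix B.

*Proof of Theorem 2.* Take $q^0=0$ and the base paths $(3\pi/4,1,3\pi/2,2)$ and $(\pi/4,1,\pi,2)$. Apply Proposition 1 with $\varepsilon/2$, and multiply all lengths by $1/\kappa$. Assumptions 1 and 2 then hold with an absolute constant $L_0$.

If the actual TDOA noise level is at least $A\sigma_*/\kappa$, choose $t$ as the noisy coordinate. The actual observations can be simulated from those in Proposition 1 by adding independent noise, so the bound follows.

If $\eta\ge2AN\sigma_*/\varepsilon$, choose $\theta$. Shifting the uniform law on $[-\eta,\eta]$ by $a$ changes it by at most $|a|/(2\eta)$ in total variation. Hence adding independent $\mathcal N(0,A^2\sigma_*^2)$ variables to the measured AOAs of sensors $2,\dots,N$ changes the joint law by at most $NA\sigma_*/\eta\le\varepsilon/2$. The modified observations can again be simulated from those in Proposition 1. ∎

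*Proof of Corollary 1.* Choose $q^0\in O$ and suitable base paths in $O'$. Take $\kappa$ so small that the construction stays inside these sets. Since $N$ is fixed, the given joint law of target and paths is at least a constant times the constructed law. Also $\sigma_*\le C\eta_*$. Apply Proposition 1 with $r=1/2$ and $\varepsilon=1/4$, and use whichever of the two simulations above corresponds to the larger noise. ∎

## VI. Conclusion

For a large, equally spaced orientation set, and under Assumptions 1 and 2, we have found the minimax TDOA noise threshold of the model in [1] up to constant factors. The result holds for accurate AOAs and $4\le N\le e^{cM}$. No change to the initialization, the communication scheme or the estimator can move this threshold by more than a constant factor.

We have not evaluated the constants, so the results make no numerical claim about the small orientation set in the experiments of [1]. Our bounds on AOA noise match for fixed $N$, but leave a gap when $N$ grows.

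## Appendix A: Proof of Theorem 1

Constants in this appendix may depend on $L$ and $\varepsilon$. Write
$$\delta=x'-x=(\delta_q,\delta_b),\qquad r=\|\delta\|,\qquad D(\gamma)=|\delta_b|+|u(\gamma)^T\delta_q|.$$
By Assumption 1 and (3), a path with orientation $\gamma$ has $(\rho,\theta)$ in
$$\mathcal A_\gamma=\{1/L\le|\rho|\le2L,\ \ |\sin(\theta-\gamma)|\ge1/(2L^2)\}.$$

### A. Agreement with a false position

**Lemma 1.** *For $r\le L+3$, $w>0$ and $\gamma\in\Gamma$, the noise-free residual satisfies*
$$\int_{\mathcal A_\gamma}e^{-R(x')/w}\,d\rho\,d\theta\le\frac{Cw(1+Mr)}{D(\gamma)+w}.$$

*Proof.* Put $D=D(\gamma)$. Since $\mathcal A_\gamma$ has bounded area, we may assume $D>0$. It suffices to show that $\{R\le a\}$ has area at most $Ca(1+Mr)/D$ for every $a>0$, and then to integrate over $a$. This is immediate for $a>D/2$, so let $a\le D/2$.

Write $\gamma'=\gamma+\alpha$ with $|\alpha|\le\pi/2$. By (1), $R=\min_\alpha|F_\alpha|$, where
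$$F_\alpha=\rho\sin\alpha-u(\gamma')^T\delta_q-\delta_b\cos(\theta-\gamma').$$
Suppose that $|F_\alpha|\le a$ somewhere on $\mathcal A_\gamma$. Then $|\sin\alpha|\le3Lr$, which allows at most $C(1+Mr)$ values of $\alpha$. Moreover,
$$|u(\gamma)^T\delta_q|\le a+C|\alpha|+|\delta_b|,$$
so $D\le C|\alpha|+4|\delta_b|$.

Fix a small $c$. If $|\alpha|\ge cD$, then $|\partial_\rho F_\alpha|\ge2cD/\pi$. Otherwise $|\delta_b|\ge D/8$ and $|\alpha|\le1/(4L^2)$, so $|\partial_\theta F_\alpha|\ge D/(32L^2)$. The set $\mathcal A_\gamma$ is a union of four rectangles, with $\theta$ taken modulo $2\pi$. In both cases $\{|F_\alpha|\le a\}$ therefore has area at most $Ca/D$. Summing over $\alpha$ finishes the proof. ∎

### B. Large networks

Condition on path 1. The kernel $k*\phi_\sigma$ has integral 1 and first absolute moment at most $C/\Omega$. The function $T$ is $(1/w)$-Lipschitz in $t$. For large $B_2$, the mean of the $i$th summand of $S(x')$ is therefore within $0.1$ of
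$$\mathbb E\,T(x';p_i,\tilde\theta_i,t_i).\tag{7}$$

Take the constant $c$ of the theorem so small that $2L\eta\le w/100$. At the net point nearest to $x$, the quantity (7) is then at least $0.9$.

Now let $r\ge1/(2M)$. Choose $\alpha$ with $u(\alpha)^T\delta_q=0$. Then $D(\gamma)\ge r|\sin(\gamma-\alpha)|$. Thus $D(\gamma)\ge\tau r$ for all but a fraction $C(\tau+1/M)$ of the orientations. By Lemma 1 and Assumption 2, the quantity (7) is at most
$$\mathbb P(R_i(x')\le2w)\le C\Big(\tau+\frac1M+\frac1{\tau B_2}\Big).$$
This is at most $0.1$ if we choose $\tau$ small and then $B_2$ and $M_0$ large. Hence $\mathbb ES\ge0.8$ at the nearest net point, and $\mathbb ES\le0.2$ whenever $r\ge1/(2M)$.

The function $\chi(\omega)e^{\sigma^2\Omega^2\omega^2/2}$ and its second derivative are bounded by $Ce^{\sigma^2\Omega^2}$. Fourier inversion and rescaling give $\|k\|_1\le Ce^{\sigma^2\Omega^2}$, which is at most $CH^{1/4}$ when $c$ is small. By Hoeffding's inequality, the probability that $|S-\mathbb ES|\ge1/4$ somewhere on the net is at most
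$$CM^3\exp(-c'NH^{-1/2}).$$
For $N>B_0\log M$ and large $B_0$, this is at most $C/M$. Outside this event, $\|\hat x-x\|<1/(2M)$. Finally, $1/(2M)\le\eta_*$ when $B_0$ is large.

### C. Small networks

Now $N\le B_0\log M$, so $\sigma_*\le C\eta_*$. By Assumption 2, the triples $(\gamma_i,\rho_i,\theta_i)$ have joint density at most $L^N$.

Let $G$ be the event that
$$\prod_{i\ne j}|\sin(\gamma_i-\gamma_j)|\ge\tau^{N-1}\quad\text{for every }j.$$
Two orientations coincide with probability at most $CN^2/M$. When they are distinct, apply Markov's inequality to the power $-1/2$ of each product, using
$$\frac1M\sum_{j=1}^{M-1}|\sin(\pi j/M)|^{-1/2}\le C.$$
This gives
$$\mathbb P(G^c)\le CN^2/M+NC^N\tau^{(N-1)/2}\le\varepsilon/3$$
for a small constant $\tau$ and large $M$.

Consider the random set
$$V=\Big\{x':\ B_1w\le r\le L+3,\quad R_1(x')\le4w,\quad \sum_{i\ge2}R_i(x')\le4Nw\Big\}.$$
We bound its expected volume, on the event $G$, in a shell $a\le r\le2a$. Fix orientations satisfying $G$, and write $D_i=D(\gamma_i)$. We have
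$$r|\sin(\gamma_i-\gamma_j)|\le D_i+D_j.\tag{8}$$

*Case $\nu=3$.* Bound the indicator of $V$ by $e^{4N+4}\prod_ie^{-R_i/w}$, and apply Lemma 1 to every sensor. Split the shell according to the index $j$ that minimizes $D_j$. By (8) and the definition of $G$, the factors with $i\ne j$ have product at most
$$C^N\big(w(1+Ma)/a\big)^{N-1}.\tag{9}$$
Since $\int_{r\le2a}D_j^{-1}\,d\delta\le Ca^2$, the remaining factor integrates to at most $Ca^2w(1+Ma)$.

*Case $\nu=2$.* The condition $R_1\le4w$ reads
$$|u(\gamma_1)^T\delta_q+\delta_b\cos(\theta_1-\gamma_1)|\le4w.$$
This slab meets the shell in volume at most $Ca^2w$. In the slab, $D_1\le2D_i+4w$. Hence (8) gives $D_i+w\ge cr|\sin(\gamma_i-\gamma_1)|$. Lemma 1 now bounds the contribution of the sensors $i\ge2$ by (9).

In both cases, summing over $a=B_1w,\,2B_1w,\dots$ up to $L+3$ gives
$$\begin{aligned}
w^{-3}\,\mathbb E[\operatorname{vol}(V)\mathbf 1_G]
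&\le C^N\sum_a(w/a)^{N-3}(1+Ma)^{N-3+\nu}\\
&\le C^N\big(B_1^{-(N-3)}+(Mw)^{N-3}M^\nu\big)\\
&\le(C/B_1)^{N-3}.
\end{aligned}$$
The last step uses $(Mw)^{N-3}M^\nu=(w/\eta_*)^{N-3}$ and $N\le4(N-3)$. Choose $B_1$ to make the bound at most $\varepsilon/3$. Then $\operatorname{vol}(V)<w^3$ with probability at least $1-2\varepsilon/3$.

Finally, take $c$ so small that $2L\eta\le w$ and, by Markov's inequality,
$$\sum_{i\ge2}(|\zeta_i|+2L\eta)\le Nw$$
with probability at least $1-\varepsilon/3$. The true $x$ is feasible. On this event, (4) therefore gives $R_1(\hat x)\le2w$ and $\sum_{i\ge2}R_i(\hat x)\le2Nw$.

If $\|\hat x-x\|>(B_1+1)w=\eta_*$, the ball of radius $w$ about $\hat x$ lies in $V$. This forces $\operatorname{vol}(V)\ge w^3$, and Theorem 1 follows. ∎

## Appendix B: Proof of Proposition 1

Put $n=N-1$, $\sigma=A\sigma_*$ and $s=M\sigma$. Once $A$ is chosen, we take $c$ small and $M_0$ large so that $s^2\le M$. In particular, $\sigma^{-2}\ge M\ge s^2$. The constants in the estimates below do not depend on $A$.

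### A. Likelihood ratios

For a smooth function $\psi$ without critical points, let $\mathcal C(\psi)$ be the surface measure on $\{\psi\in(\pi/M)\mathbb Z\}$, weighted by $\pi/(M\|\nabla\psi\|)$. An integral against it can be computed using any coordinate $y$ with $\partial_y\psi\ne0$. One sums over the roots in $y$ with weights $\pi/(M|\partial_y\psi|)$, and then integrates over the other coordinates.

In one dimension, changing the variable to $\psi$ turns this integral into a Riemann sum. Thus, for $g$ supported on an interval where $\psi'\ne0$,
$$\Big|\int g\,d\mathcal C(\psi)-\int g\Big|\le\frac\pi M\operatorname{TV}\big(g/|\psi'|\big).\tag{10}$$
Here TV is the total variation of the function, including its jumps at the endpoints.

The function $f$ has bounded variation, and $\int_{J^c}f\le C\sigma^2$. So (10) gives, uniformly,
$$Z_x=1+O(1/M).\tag{11}$$

The change of variables (1) gives $dz=|\rho|\,d\gamma\,d\rho\,d\theta\,d\ell$. Hence, on $\{y\in J\}$,
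$$d\bar z\,\mu_x(dy)=\frac\pi M\sum_\gamma|\rho|\,d\rho\,d\theta\,d\ell.\tag{12}$$
Here and below, the sum is over the elements of $\Gamma$ within $O(\kappa)$ of the second base orientation. Equations (6), (11) and (12) prove the density bound for sensors $i\ge2$. For sensor 1, the orientation takes at least $cM$ values, and the map $(\rho,\theta,\ell)\mapsto(p,\theta)$ has Jacobian of modulus $|\cos(\theta-\gamma)|\le1$. Its density is therefore bounded too.

We now give the estimator additional information. For each sensor $i\ge2$, draw a variable $U$ with conditional density $f_0(U)\phi_\sigma(y-U)/f(y)$ given $y$, and reveal it. Put
$$W=(U+\tilde y)/2,\qquad \Lambda_x=\mu_x*\phi_{\sigma/\sqrt2},$$
where $\tilde y$ is the noisy value of $y$. We have the identity
$$\phi_\sigma(y-U)\,\phi_\sigma(\tilde y-y)=\phi_{\sqrt2\sigma}(\tilde y-U)\,\phi_{\sigma/\sqrt2}(W-y).$$
It shows that $(\bar z,U,\tilde y)$ has likelihood ratio $\Lambda_x(W)/Z_x$ with respect to the law $P_0$ with density
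$$h(\bar z)f_0(U)\phi_{\sqrt2\sigma}(\tilde y-U).$$
The law $P_0$ does not depend on $x$. Define
$$K(x,x')=\mathbb E_0\frac{\Lambda_x(W)\Lambda_{x'}(W)}{Z_xZ_{x'}}.$$

**Lemma 2.** *If $s\le1$, then $K\le C/s$. If $1<s\le\sqrt M$, then $K\le1+Ce^{-cs^2}$.*

*Proof.* The atoms of $\mu_x$ have mass at most $C/M$ and are at least $c/M$ apart. Hence $\Lambda_x\le C(1+1/s)$. A likelihood ratio has mean 1, so (11) gives the first claim.

For $s>1$, we show that
$$|\Lambda_x(w)-1|\le Ce^{-cs^2}\qquad(|w|\le2\kappa).\tag{13}$$
For small $\kappa$, the function $\gamma_x$ is holomorphic in $|y|\le10\kappa$. By (5), its derivative there is within $|\beta|/10$ of a real constant $\beta\ne0$. Replacing $\gamma_x$ by $-\gamma_x$ if necessary, assume $\beta>0$.

Choose real points $y_\pm=\pm3\kappa+O(1/M)$ that enclose exactly the roots of $\sin(M\gamma_x)$ in $J$, and at which $M\gamma_x\in\pi/2+\pi\mathbb Z$. Put $\Delta=\kappa s^2/(4M)\le\kappa/4$. The residue theorem on the rectangle with corners $y_\pm\pm i\Delta$ gives
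$$\Lambda_x(w)=\frac1{2i}\oint\phi_{\sigma/\sqrt2}(w-y)\cot\big(M\gamma_x(y)\big)\,dy.$$

On the vertical sides, $M\gamma_x$ differs from a point of $\pi/2+\pi\mathbb Z$ by a number $\omega$ with $|\operatorname{Re}\omega|\le|\operatorname{Im}\omega|/9$. The cotangent is therefore bounded there. Also $|w-y_\pm|\ge\kappa/2$ for large $M$. These sides contribute at most
$$C\sigma^{-1}e^{-3\kappa^2/(16\sigma^2)}\le Ce^{-c/\sigma^2}.$$

On the upper and lower sides, the cotangent equals $-i$ and $i$ respectively, up to $O(e^{-\beta M\Delta})$. Since $\kappa$ is small, this error contributes at most
$$Ce^{\Delta^2/\sigma^2-\beta M\Delta}=Ce^{(\kappa^2/16-\beta\kappa/4)s^2}\le Ce^{-cs^2}.$$
Move the two remaining Gaussian integrals back to the real axis. They sum to $1+O(e^{-c/\sigma^2})$, which proves (13).

Under $P_0$, the event $|W|>2\kappa$ has probability at most $Ce^{-c/\sigma^2}$, and $\Lambda_x\le C$ on that event. Hence both $Z_x=\mathbb E_0[\Lambda_x\mid\bar z]$ and $\mathbb E_0[\Lambda_x\Lambda_{x'}\mid\bar z]$ are $1+O(e^{-cs^2})$. Since $Z_x\ge1/2$ by (11), the second claim follows. ∎

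### B. Correlation between two positions

Write $\delta=x'-x$ and $a_\gamma=|u(\gamma)^T\delta_q|$. Define
$$F_\gamma=(\sigma+|\delta_b|+a_\gamma)^{-5/6}\,a_\gamma^{-1/6}.$$

**Lemma 3.** *If every $a_\gamma$ is positive, then*
$$K(x,x')\le1+\frac CM+\frac C{M^2}\sum_\gamma F_\gamma.$$

*Proof.* Let $f_2=f_0*\phi_{\sqrt3\sigma/2}$. Under $P_0$, the variable $W$ has density $f_0*\phi_{\sigma/\sqrt2}$. Integrating it out gives
$$\mathbb E_0[\Lambda_x\Lambda_{x'}]=\int h(\bar z)\iint\phi_\sigma(y'-y)\,f_2\Big(\frac{y+y'}2\Big)\mu_x(dy)\,\mu_{x'}(dy')\,d\bar z.$$
Set $y'=y+\xi$ and use (12). The right side becomes
$$\frac\pi M\sum_\gamma\int\phi_\sigma(\xi)\,g\,d\mathcal C(\psi),\tag{14}$$
in the variables $(\rho,\theta,\ell,\xi)$. Here $\psi$ is $\gamma_{x'}$ evaluated at the shifted measurement, and
$$g=|\rho|\,h(\bar z)\,f_2(y+\xi/2)\,\mathbf 1\{y,\,y+\xi\in J\}.$$
The function $g$ has uniformly bounded variation in each of $\rho,\theta,\ell$ when the other variables are fixed. It is supported in a box of size $O(\kappa)$ about the base path and $\xi=0$.

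We claim that for each fixed $\gamma$ and $\xi$, one of these three coordinates has the following property on that box: $1/|\partial\psi|$ has supremum and variation, along that coordinate, at most
$$\frac C{|\delta_b-\xi|+a_\gamma}.\tag{15}$$

Write $\mathbf w=\rho'v(\psi)$ for the vector from $q'$ to the image point implied by $x'$ and the shifted measurement. Then $\rho'$ is bounded away from zero, and $d\psi=-u(\psi)^Td\mathbf w/\rho'$.

*Noisy coordinate $t$.* Here
$$\mathbf w=\rho v(\gamma)-\delta_q-(\delta_b-\xi)u(\theta),$$
and therefore
$$\partial_\rho\psi=-\frac{u(\gamma)^T\delta_q+(\delta_b-\xi)\cos(\theta-\gamma)}{\rho'^2},\qquad
\partial_\theta\psi=\frac{(\delta_b-\xi)\sin(\psi-\theta)}{\rho'}.$$
The first numerator does not depend on $\rho$. The factor $\sin(\psi-\theta)$ is bounded away from zero, because the base path is physical. The claim follows by using $\rho$ if $a_\gamma\ge2|\delta_b-\xi|$, and $\theta$ otherwise.

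*Noisy coordinate $\theta$.* Here
$$\mathbf w=\rho v(\gamma)-\delta_q-\delta_bu(\theta+\xi)+2\ell\sin(\xi/2)\,v(\theta+\xi/2).$$
Differentiation gives
$$\partial_\rho\psi=\frac{-u(\gamma)^T\delta_q+O(|\delta_b|+|\xi|)}{\rho'^2},\qquad
\partial_\theta\psi=\delta_bg_1+\xi g_2,\qquad
\partial_\ell\psi=\xi g_3.$$
The first numerator again does not depend on $\rho$. The functions $g_j$ and their first derivatives are bounded. Moreover,
$$g_1=\frac{\sin(\psi-\theta-\xi)}{\rho'},\qquad g_3=-\frac{2\sin(\xi/2)}{\xi}\,\frac{\sin(\psi-\theta-\xi/2)}{\rho'}$$
are bounded away from zero.

Fix a large constant $C'$. Use $\rho$ if $a_\gamma\ge C'(|\delta_b|+|\xi|)$. Otherwise use $\theta$ if $|\delta_b|\ge C'|\xi|$, and $\ell$ if not. The chosen derivative has order $a_\gamma+|\delta_b|+|\xi|$, and its own derivative in that coordinate has at most that order. This proves the claim.

For each $\xi$, apply (10) in the chosen coordinate. Since $\int\phi_\sigma(\xi)f_2(y+\xi/2)\,d\xi=f(y)$, the main terms in (14) sum to at most $\int hZ_x\,d\bar z\le1+C/M$. By (15), the errors sum to at most
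$$\frac C{M^2}\sum_\gamma\int\frac{\phi_\sigma(\xi)\,d\xi}{|\delta_b-\xi|+a_\gamma}.$$
Each integral is at most $1/a_\gamma$. It is also at most
$$a_\gamma^{-1/6}\int\phi_\sigma(\xi)|\delta_b-\xi|^{-5/6}d\xi\le Ca_\gamma^{-1/6}(\sigma+|\delta_b|)^{-5/6}.$$
So it is at most $CF_\gamma$. Dividing by the normalizing factors, using (11), completes the proof. ∎

From now on, condition on $(p_1,\theta_1)$, and also on $\gamma_1$ if $\nu=2$. Draw $x$ and $x'$ independently from the resulting prior, and let $\gamma_1,\gamma_1'$ be their reference orientations. Put $Y=(K(x,x')-1)_+$. Almost surely, every $a_\gamma$ is positive.

**Lemma 4.** $\ \mathbb EY^3\le CM^{-\nu}(s^{-1}+\log^4M)$.

*Proof.* Fix $x$, $\gamma_1'$ and $\gamma$. By (2), the map $q'\mapsto(\delta_b,u(\gamma)^T\delta_q)$ is affine. Its Jacobian has modulus
$$\frac{|\sin(\gamma-\gamma_1')|}{|\cos(\theta_1-\gamma_1')|}\ge c,$$
because the two base walls are not parallel. Consequently,
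$$\mathbb E[F_\gamma^3\mid x,\gamma_1']\le C\iint_{\mathbb R^2}(\sigma+|\beta|+|a|)^{-5/2}|a|^{-1/2}\,d\beta\,da\le\frac C\sigma.\tag{16}$$

Given $\gamma_1=\gamma_1'$, Jensen's inequality bounds the third moment of $M^{-2}\sum_\gamma F_\gamma$ by $CM^{-3}/\sigma=CM^{-2}/s$. This event has probability 1 if $\nu=2$, and at most $C/M$ if $\nu=3$. Its contribution is thus at most $CM^{-\nu}/s$.

It remains to treat $\nu=3$ and $\alpha=|\gamma_1'-\gamma_1|>0$. By (2), $b$ is Lipschitz in $q$, and $\partial b/\partial\gamma_1=\rho_1/\cos(\theta_1-\gamma_1)$ is bounded away from zero. Hence
$$\|\delta\|\ge c(\|\delta_q\|+\alpha).\tag{17}$$

Order the orientations by increasing $a_\gamma$, with ranks $j=0,1,\dots$. The term of rank 0 contributes to the third moment at most
$$CM^{-6}\sum_\gamma\mathbb EF_\gamma^3\le CM^{-4}/s.$$

At rank $j\ge1$, equal spacing gives $a_\gamma\ge\|\delta_q\|j/M$. It follows that
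$$F_\gamma\le(M/j)\,\|\delta\|^{-5/6}\|\delta_q\|^{-1/6}.$$
Sum over $j$, cube, and use (17). These terms contribute at most
$$\frac{C\log^3M}{M^3}\,\mathbb E\Big[\mathbf 1_{\alpha>0}\int_0^\infty\frac{r^{1/2}\,dr}{(r+\alpha)^{5/2}}\Big]
\le\frac{C\log^3M}{M^3}\,\mathbb E\frac{\mathbf 1_{\alpha>0}}\alpha\le\frac{C\log^4M}{M^3}.$$
The term $C/M$ in Lemma 3 contributes $O(M^{-3})$. ∎

### C. The second moment

Let $\lambda$ be the upper bound on $Y$ given by Lemma 2, and put
$$X=n^3(1+\lambda)^{n-3}\,\mathbb EY^3.$$
Taylor's formula gives
$$(1+Y)^n-1\le nY+n^2Y^2+n^3Y^3(1+\lambda)^{n-3}.$$
If $X\le1$, Hölder's inequality therefore yields
$$\mathbb E[(1+Y)^n-1]\le3X^{1/3}.\tag{18}$$

We show that $X$ is arbitrarily small, uniformly in $N$, when $A$ and then $M_0$ are large. Put $m=M\eta_*$, so that $m^{n-2}=M^{-\nu}$ and $s=Am\sqrt{\log H}$.

*Case $s\le1$.* Here $1+\lambda\le C/(Am)$ and $m\le1/A$. Since $\log M\le n\log(1/m)$,
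$$\log^4M\le Cn^4m^{-1/2}\le Cn^4A^{-1/2}/m.$$
Lemma 4 now gives
$$X\le Cn^7A^{-1/2}(C/A)^{n-3}M^{-\nu}m^{-(n-2)}=Cn^7A^{-1/2}(C/A)^{n-3}.$$
This tends to zero as $A\to\infty$, uniformly for $n\ge3$.

*Case $s>1$.* Write $\lambda=C_1e^{-c_1s^2}$ with $C_1\ge1$. Lemma 4 gives $\mathbb EY^3\le CM^{-2}\log^4M$.

If $n\le(\log M)/(2C_1)$, then $(1+\lambda)^n\le M^{1/2}$, and so $X\le CM^{-3/2}\log^7M$.

Otherwise $m\ge e^{-18C_1}$, and hence $\lambda\le H^{-20}$ for large $A$. Since $n\le H\log M$, we again have $(1+\lambda)^n\le M^{1/2}$. Combining Lemma 4 with $\mathbb EY^3\le\lambda^3$ gives
$$\mathbb EY^3\le H^{-3}\big(CM^{-2}\log^4M\big)^{19/20}.$$
Therefore $X\le CM^{-7/5}\log^7M$.

### D. Completion of the proof

We may assume $\varepsilon<1$. Partition the target disc into finitely many cells of positive area and diameter at most $\kappa\varepsilon/10$. For a cell $Q$, let $\pi_Q$ be its prior probability. Let $P_Q$ be the law of the augmented observations of sensors $2,\dots,N$, given $q\in Q$.

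These sensors are independent given $x$. So (18) gives
$$\chi^2(P_Q\,\|\,P_0^{\otimes n})=\mathbb E[K^n\mid q,q'\in Q]-1\le3X^{1/3}/\pi_Q^2.$$
Choose $A$ and $M_0$ so that every $P_Q$ is within $\varepsilon/2$ of $P_0^{\otimes n}$ in total variation.

If $\|\hat q-q\|\le\kappa r$, the cell containing $q$ lies within distance $\kappa(r+\varepsilon/10)$ of $\hat q$. When the observations have law $P_0^{\otimes n}$, they are independent of the cell. The latter event then has probability at most
$$(r+\varepsilon/10)^2\le r^2+\varepsilon/2.$$
Returning to the laws $P_Q$ adds at most $\varepsilon/2$. All bounds are uniform in the observations of sensor 1, so averaging over them proves Proposition 1. ∎
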